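\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[boxed,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\irr}{irr}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\md}{mid}
\DeclareMathOperator{\DLap}{DLap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Optimal Error of Continual Summation\\ with Concurrent Shufflers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant factor, the optimal error of private continual summation in the \emph{concurrent shuffle} model. For $n$ users, $k\le\ln(\eps n)$ shufflers, $\eps\le1$, $0\le\delta\le1/n$ and failure probability $\beta\in[1/(\eps n),1/2]$, this error is
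\[
\Theta\left(\frac{k^{3/2}}{\eps}\Big(\eps n\cdot\ln(1/\beta)\cdot\ln^{k-1}(\eps n)\Big)^{\frac1{2k+1}}\right).
\]
The bounds of Tenenbaum, Kaplan, Mansour and Stemmer (2023) agree in the exponent of $n$, but are a factor $k^{3/2}\eps^{-1}\sqrt{\log(k/\delta)\log(n/\beta)}$ apart. We improve both. Our algorithm has $\delta=0$, and our lower bound allows adaptively chosen batches and encoders.

We also show that the polynomial dependence on $n$ comes from each user randomizing its messages to different shufflers independently. If a user may share coins between its own encoders, then two shufflers simulate any number of them, and attain the optimal centralized error $\Theta(\ln^2(\eps n)/\eps)$.
\end{abstract}

\section{Introduction}

Differential privacy \citep{DMNS06} limits how much the data of one user can affect what an observer sees. Its cost in accuracy depends on whom the users trust. In the \emph{centralized model} they trust a server with their raw data, and in the \emph{local model} they trust nobody. In the \emph{shuffle model} \citep{Bittau17,CSUZZ19,EFMRTT19} they trust an intermediary that collects the messages of a batch of users and passes them to the server in random order.

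A basic task in all these models is private summation under continual observation (PSCO). Users with values in $[0,1]$ arrive one at a time, and after each arrival the server must estimate the sum so far. In the centralized model, the tree-based mechanism \citep{DNPR10,CSS11}, run on blocks of $1/\eps$ users, has error $O(\ln^2(\eps n)/\eps)$. This was recently shown to be optimal, by \citet{BDL26} for $\delta=0$ and by \citet{HL26} for all $\delta\le1/n$.

A shuffler is silent until its batch is complete, so an online algorithm has to trade delay against noise. \citet{TKMS23} eased this trade-off by introducing the \emph{concurrent shuffle} model, in which $k$ shufflers serve overlapping batches. They gave an algorithm and a lower bound for PSCO that both scale as $n^{1/(2k+1)}$. However, their lower bound does not grow as $\eps\to0$, and it has no counterpart of the factor $k^{3/2}$ or of the logarithmic factors in their upper bound. The resulting gap can be polynomial. For $k=1$ and $\eps=n^{-1/2}$, their results and the centralized lower bound together place the error between $n^{1/2}$ and $n^{5/6}$, up to logarithms. We show that it is $\Theta(n^{2/3})$, and we close the gap for every $k$.

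\subsection{Our contributions}

Write $L=\ln(\eps n)$. Table~\ref{tab:results} compares our bounds with the previous ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Error & Reference\\
\midrule
Centralized & $\Theta(L^2/\eps)$ & \citet{HL26}\\[2pt]
$k$ shufflers, $\delta>0$ & $O\big(k^{3/2}\eps^{-1}n^{\frac1{2k+1}}\sqrt{\log(k/\delta)\log(n/\beta)}\big)$ & \citet{TKMS23}\\[2pt]
$k$ shufflers, $\delta<\frac{\eps}{40n(k+1)}$ & $\Omega\big(n^{\frac1{2k+1}}\big)$ & \citet{TKMS23}\\
\midrule
$k\le L$ shufflers & $\Theta\big(k^{3/2}\eps^{-1}(\eps n\ln(1/\beta)L^{k-1})^{\frac1{2k+1}}\big)$ & Theorems~\ref{thm:ub} and~\ref{thm:lb}\\[2pt]
$k\ge2$, shared coins, $\delta>0$ & $\Theta(L^2/\eps)$ & Corollary~\ref{cor:two}\\
\bottomrule
\end{tabular}
\caption{The error of PSCO for $\eps\le1$ and $\delta\le1/n$.}
\label{tab:results}
\end{table}

\noindent$\bullet$ {\bf A tight lower bound:} Our main result (Theorem~\ref{thm:lb}) is a lower bound that is tight in $n$, $k$, $\eps$ and $\beta$ simultaneously. It holds for binary inputs and adaptive algorithms. For constant $\beta$, it interpolates between $\eps^{-2/3}n^{1/3}$ at $k=1$ and the centralized bound $L^2/\eps$ at $k=\Theta(L)$. In particular, for $\delta\le1/n$ the factor $k^{3/2}$, which comes from splitting the privacy budget evenly between the shufflers, cannot be avoided by any algorithm.

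\medskip
\noindent$\bullet$ {\bf A matching algorithm with pure privacy:} We attain this bound with $\delta=0$ (Theorem~\ref{thm:ub}). This is the easier direction. We change the degrees in the tree of \citet{TKMS23} and run the mechanism of \citet{GKM23} at its nodes.

\medskip
\noindent$\bullet$ {\bf Two shufflers suffice with shared coins:} Both lower bounds above use the independence of the messages that one user sends to different shufflers. Dropping this restriction needs no additional trust and no communication between users. We show that without it, two shufflers can simulate $k$ shufflers for any $k$ (Theorem~\ref{thm:sim}). The error with two shufflers then falls from $\tilde\Theta(n^{1/5})$ to $\Theta(\log^2n)$ for constant $\eps$. Their regret bound for contextual linear bandits falls from $\tilde O(n^{3/5})$ to $\tilde O(\sqrt n)$.

\medskip
The main text explains the arguments, and the Appendix contains the complete proofs.

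\subsection{Further related work}

For a single batch, the shuffle model supports summation with error $O(1/\eps)$. \citet{BBGN20} showed this for $\delta>0$ using the secure summation protocol of \citet{IKOS06}, and \citet{CY22} and \citet{GKM23} showed it for $\delta=0$. \citet{BEGI25} proved that any function of a single batch can be computed securely by shuffling.

Our lower bound draws on two lines of work. Lower bounds for distributed summation \citep{BNO08,CSS12,Vadhan17} use the fact that independent inputs stay independent given the transcript, and \citet{TKMS23} carried this idea over to batches. Centralized lower bounds \citep{GKKMW23,BDL26,HL26} plant a change at a random leaf of a tree, and use group privacy to show that the leaf cannot be located. Applying the two methods separately gives the maximum of two bounds. Our work is to make their effects multiply.

Splitting a value into shares that are aggregated in different groups is a known technique in secure aggregation \citep{SNS22}. \citet{Ball24} and \citet{BKP24} implement continual mechanisms without a trusted server by letting each cohort of users send secret shares to the next one. Our simulation is in the same spirit, but its users never receive anything from one another.

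\section{Background and preliminaries}\label{sec:prelim}

\subsection{Private summation under continual observation}

\begin{definition}[\citealp{DNPR10}]
An algorithm that outputs $\hat S_t$ at each time $t$ is an \textbf{$(n,\alpha,\beta)$ summation algorithm} if, on every input $b_1,\dots,b_n$, with probability at least $1-\beta$ we have $|\hat S_t-\sum_{s\le t}b_s|\le\alpha$ for all $t\le n$.
\end{definition}

Throughout the paper we assume that $0<\eps\le1$, that $\eps n$ exceeds a sufficiently large universal constant, and that $1/(\eps n)\le\beta\le1/2$. We put $L=\ln(\eps n)$ and $\lambda=\ln(1/\beta)$. For $1\le k\le L$ we define
\[
d=\left(\frac{\eps n\lambda}{L^{3/2}}\right)^{\frac2{2k+1}},\qquad
\alpha_k=\frac{k^{3/2}\sqrt{Ld}}{\eps}=\frac{k^{3/2}}{\eps}\big(\eps n\lambda L^{k-1}\big)^{\frac1{2k+1}},
\]
and for $k>L$ we define $\alpha_k=L^2/\eps$. Since $\ln2\le\lambda\le L$ and $L$ is large,
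\begin{equation}\label{eq:d}
\frac{L}{2k}\le\ln d\le\frac{2L}{2k+1}\qquad\text{and}\qquad\frac{d^kL}{\lambda}=\frac{\eps n}{\sqrt{Ld}}.
\end{equation}
In particular, $\alpha_k=\Theta(L^2/\eps)$ whenever $k=\Omega(L)$. All constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

\subsection{Concurrent shuffle privacy}

As in \citet{TKMS23}, a deterministic server controls $k$ shufflers. Each of its decisions may depend on all shuffler outputs so far. Time step $t$ has four parts.
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item The server may activate idle shufflers. For each one it fixes a \emph{batch}, which is an interval of times beginning at $t$.
\item For each active shuffler, the server gives user $t$ an \emph{encoder}: a randomized map from values to finite multisets of messages from a countable alphabet. The user applies it to $b_t$ and sends the result to that shuffler.
\item Each batch that ends at $t$ is \emph{executed}. Its shuffler outputs the multiset of all the messages it collected, and becomes idle.
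\item The server outputs $\hat S_t$.
\end{enumerate}
A batch that extends past time $n$ is never executed. The \emph{transcript} is the list of all shuffler outputs. The algorithm is \emph{$(\eps,\delta)$-concurrent shuffle differentially private (CSDP)} if, for any two inputs that differ in one value, the corresponding transcripts $\tau,\tau'$ satisfy $\Pr[\tau\in E]\le e^\eps\Pr[\tau'\in E]+\delta$ for every set $E$.

Every application of an encoder uses fresh independent coins. This convention is implicit in \citet{TKMS23}, whose lower bound treats the randomness of different batches as independent. We keep it everywhere except in Section~\ref{sec:shared}. They also fix one encoder per batch, while we let the encoder vary between users. This only strengthens our lower bound. The algorithm of Section~\ref{sec:ub} does not use this freedom, but the simulation of Section~\ref{sec:shared} does.

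\section{Private summation with $k$ concurrent shufflers}\label{sec:ub}

Following \citet{TKMS23}, we arrange the batches in a tree with one shuffler per level. Each batch gets privacy budget $\eps/k$, so its sum is released with noise of scale $k/\eps$. We choose the degrees according to two considerations. The lowest batches can be large, since the users waiting in an open batch only need to be fewer than the target error. The top level can have a larger degree than the others, since its noises form a single random walk, while the other levels form many walks and pay for a union bound.

\begin{algorithm}[ht]
\textbf{Tree.} The root has $d_1=\lceil dL/\lambda\rceil$ children, and each node of depth $1,\dots,k-1$ has $d_2=\lceil d\rceil$ children. Each node of depth $k$ holds $d_{low}=\lceil n/(d_1d_2^{k-1})\rceil$ consecutive times.

\textbf{Batches.} For each node $v$ of depth $j\ge1$, the times below $v$ form a batch of shuffler $j$. It runs the $(\eps/k,0)$-private mechanism of Lemma~\ref{lem:batch}, which yields an estimate $S_v$ of its sum.

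\textbf{Output.} At time $t$, output the sum of $S_v$ over all executed nodes $v$ that have no executed ancestor.
\caption{Summation with $k\le L$ concurrent shufflers}
\label{alg:tree}
\end{algorithm}

When $k>L$, we run Algorithm~\ref{alg:tree} with $\lfloor L\rfloor$ of the shufflers.

\begin{theorem}\label{thm:ub}
For every $k\ge1$, Algorithm~\ref{alg:tree} is $(\eps,0)$-CSDP, and is an $(n,O(\alpha_k),\beta)$ summation algorithm for values in $[0,1]$.
\end{theorem}

\section{Lower bounds}\label{sec:lb}

We now show that Algorithm~\ref{alg:tree} is optimal. Suppose that some algorithm has error $\alpha$, and let $g\approx k/\eps$ and $A=\alpha/g$. We cut the stream into $N=\Theta(n/\alpha)$ blocks, put a uniformly random number of ones in each, and view the blocks as the leaves of a tree of constant degree. This tree is only a tool of the analysis, and the batches need not respect it. The proof has three steps.

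\medskip\noindent{\bf Privacy leaves most nodes uncertain.} Remove $g$ ones from a random block. By group privacy, the transcript and the modified input carry only $O(k)$ bits of information about which block this was. By the chain rule, a typical root-to-leaf path has only $O(k)$ nodes at which they say much about the next step. Inside any other node, we can move $g$ ones from one child to another while preserving the joint distribution of the input and the transcript.

\medskip\noindent{\bf Accuracy allows few independent uncertain nodes.} At time $t$, parts of the input that are not linked by an executed batch are independent given what the server has seen. If $D$ of them are uncertain by $g$, the estimate fails with probability $e^{-O(1+A^2/D)}$. On the other hand, the \emph{first} failure falls in a typical node of depth $j$ with probability $\beta e^{-\Omega(j)}$. So inside the depth-$j$ ancestor of a typical $t$ we must have $D=O(A^2/(j+\lambda))$. This is where the logarithmic factors come from.

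\medskip\noindent{\bf Few times meet these constraints.} The number of batches that span a node can only grow as we walk down the tree, and at a typical leaf it is at most $k-1$. So the path to $t$ splits into at most $k$ phases. We describe each phase essentially by the number of independent uncertain nodes that it passes on its left. By the second step these numbers have a small weighted sum, so there are few descriptions. As half of the leaves have such a description, we obtain an upper bound on $N$, and hence a lower bound on $\alpha$.

\begin{theorem}\label{thm:lb}
There is a universal constant $c>0$ such that the following holds for all $k\ge1$ and $0\le\delta\le1/n$. If an $(\eps,\delta)$-CSDP algorithm with $k$ shufflers, with adaptive batches and encoders, is an $(n,\alpha,\beta)$ summation algorithm for binary values, then $\alpha\ge c\,\alpha_k$.
\end{theorem}

\section{Two shufflers with shared coins}\label{sec:shared}

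We say that an algorithm uses \emph{shared coins} if all the encoders of one user read the same private random string. The strings of different users are still independent, and the definition of privacy is unchanged. For $k=1$ this makes no difference. For $k=2$ it removes the limit on concurrency.

The two shufflers take turns serving the pairs $\{1,2\},\{2,3\},\{3,4\},\dots$. Suppose that the server should learn only the sum of values $y_t$ over an interval. User $t$ draws a mask $r_t$, contributes $y_t-r_t$ to the pair $\{t-1,t\}$, and contributes $r_t$ to the pair $\{t,t+1\}$. The last user of the interval uses no mask. The totals of the pairs are then uniformly random subject to having the right sum. The same pairs can serve many intervals at once, and the output of a shuffler is just a sum of histograms.

\begin{theorem}\label{thm:sim}
Let $M$ be an $(\eps,\delta)$-CSDP algorithm with $k$ shufflers, whose encoders output at most $U$ messages from an alphabet of size $K$. For every $\eta\in(0,1)$ there is an $(\eps,\delta+4\eta)$-CSDP algorithm with two shufflers and shared coins, whose server obtains the transcript of a run of $M$ exactly and with no delay. Each user sends $O(kK\log(nkKU/\eta))$ messages.
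\end{theorem}

\begin{corollary}\label{cor:two}
For every $\delta\in(0,1)$ there is an $(\eps,\delta)$-CSDP $(n,O(L^2/\eps),\beta)$ summation algorithm with two shufflers and shared coins, in which each user sends $\mathrm{polylog}(n/\delta)$ bits. For $\delta\le1/n$ this error is optimal for any number of shufflers.
\end{corollary}

The simulation is not specific to summation. For contextual linear bandits with adversarial contexts, feature dimension $m$ and $\sigma^2$-sub-gaussian rewards, \citet[Corollary~5.2]{TKMS23} obtain regret $\tilde O((\sigma+m)\sqrt{n/\eps})$ with $\log n$ shufflers, for $\eps<1$ and $0<\delta<1/2$. Their encoders send a bounded number of labeled bits, so Theorem~\ref{thm:sim} applies to their algorithm.

\begin{corollary}\label{cor:bandit}
In the same setting, two shufflers with shared coins suffice for an $(\eps,\delta)$-CSDP algorithm with regret $\tilde O((\sigma+m)\sqrt{n/\eps})$.
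\end{corollary}

\section{Concluding remarks}

For $\eps\le1$ and $\delta\le1/n$, we determined the error of PSCO up to a constant factor for every number of concurrent shufflers. With independent coins, centralized accuracy takes $\Theta(\ln(\eps n))$ shufflers. With shared coins and $\delta>0$, it takes exactly two. We made no attempt to optimize the constants.

Two questions remain. For much larger $\delta$, advanced composition reduces the factor $k^{3/2}$, and we do not know the tight bound. Also, the CSDP definition protects users against the server alone. Our simulation does not protect a user whose two neighbors both collude with the server, and it would be interesting to find the optimal error under such collusion.

\begin{thebibliography}{99}
\small
\bibitem[Bairaktari et~al.(2026)]{BDL26} K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
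\bibitem[Ball et~al.(2024)]{Ball24} M.~Ball, J.~Bell-Clark, A.~Gasc\'on, P.~Kairouz, S.~Oh, and Z.~Xie. Secure stateful aggregation: A practical protocol with applications in differentially-private federated learning. arXiv:2410.11368, 2024.
\bibitem[Balle et~al.(2020)]{BBGN20} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. Private summation in the multi-message shuffle model. In \emph{CCS}, 2020.
\bibitem[Beimel et~al.(2008)]{BNO08} A.~Beimel, K.~Nissim, and E.~Omri. Distributed private data analysis: Simultaneously solving how and what. In \emph{CRYPTO}, 2008.
\bibitem[Bienstock et~al.(2024)]{BKP24} A.~Bienstock, U.~Kumar, and A.~Polychroniadou. DMM: Distributed matrix mechanism for differentially-private federated learning based on constant-overhead linear secret resharing. arXiv:2410.16161, 2024.
\bibitem[Bitansky et~al.(2025)]{BEGI25} N.~Bitansky, S.~Erabelli, R.~Garg, and Y.~Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive 2025/1442.
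\bibitem[Bittau et~al.(2017)]{Bittau17} A.~Bittau et~al. Prochlo: Strong privacy for analytics in the crowd. In \emph{SOSP}, 2017.
\bibitem[Chan et~al.(2011)]{CSS11} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14(3), 2011.
\bibitem[Chan et~al.(2012)]{CSS12} T.-H.~H. Chan, E.~Shi, and D.~Song. Optimal lower bound for differentially private multi-party aggregation. In \emph{ESA}, 2012.
\bibitem[Cheu et~al.(2019)]{CSUZZ19} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.
\bibitem[Cheu and Yan(2022)]{CY22} A.~Cheu and C.~Yan. Pure differential privacy from secure intermediaries. In \emph{TPDP}, 2022.
\bibitem[Dwork et~al.(2006)]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
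\bibitem[Dwork et~al.(2010)]{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem[Erlingsson et~al.(2019)]{EFMRTT19} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In \emph{SODA}, 2019.
\bibitem[Ghazi et~al.(2020)]{GGKMPV20} B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, R.~Pagh, and A.~Velingker. Pure differentially private summation from anonymous messages. In \emph{ITC}, 2020.
\bibitem[Ghazi et~al.(2023a)]{GKKMW23} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and K.~Wu. On differentially private counting on trees. In \emph{ICALP}, 2023.
\bibitem[Ghazi et~al.(2023b)]{GKM23} B.~Ghazi, R.~Kumar, and P.~Manurangsi. Pure-DP aggregation in the shuffle model: Error-optimal and communication-efficient. arXiv:2305.17634, 2023.
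\bibitem[Harrison and Leeman(2026)]{HL26} C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
\bibitem[Ishai et~al.(2006)]{IKOS06} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Cryptography from anonymity. In \emph{FOCS}, 2006.
\bibitem[Stevens et~al.(2022)]{SNS22} T.~Stevens, J.~Near, and C.~Skalka. Secret sharing sharing for highly scalable secure aggregation. arXiv:2201.00864, 2022.
\bibitem[Tenenbaum et~al.(2023)]{TKMS23} J.~Tenenbaum, H.~Kaplan, Y.~Mansour, and U.~Stemmer. Concurrent shuffle differential privacy under continual observation. In \emph{ICML}, 2023. arXiv:2301.12535.
\bibitem[Vadhan(2017)]{Vadhan17} S.~Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}, Springer, 2017.
\end{thebibliography}

\appendix

\section{Missing proofs from Section~\ref{sec:ub}}

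Let $\DLap(a)$ be the distribution on $\Z$ with mass proportional to $e^{-a|x|}$. For $\xi\sim\DLap(a)$ and $|s|\le a/2$,
\begin{equation}\label{eq:dlap}
\E e^{s\xi}=\left(1-\frac{\sinh^2(s/2)}{\sinh^2(a/2)}\right)^{-1}\le(1-s^2/a^2)^{-1}\le e^{2s^2/a^2}.
\end{equation}
We use the following mechanism for bits.

\begin{lemma}[\citealp{GKM23}, Algorithms~1--2 and Lemmas~8, 11 and~12]\label{lem:gkm}
For every $\eps_0\in(0,1]$, $q\in(0,1/2)$ and batch size, there is an $(\eps_0,0)$-private shuffle mechanism for bits with the following behavior. Each user is dropped independently with probability $q$, and the estimate is the sum of the remaining bits plus independent $\DLap(\eps_0/2)$ noise. Each user sends $O(\eps_0^{-2}\log(1/(\eps_0q)))$ one-bit messages in expectation.
\end{lemma}

We extend it to real values digit by digit, as in \citet{GGKMPV20,GKM23}. Let $\bar b$ be $b\in[0,1]$ rounded to $\lceil\log_2n\rceil$ binary digits after the point, so that $\bar b<1$ and $|b-\bar b|\le1/n$.

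\begin{lemma}\label{lem:batch}
For every $\eps'\in(0,1]$, $\eta\in(0,1/2)$ and batch $B$, there is an $(\eps',0)$-private shuffle mechanism whose estimate equals $\sum_{t\in B}\bar b_t+\xi$ except with probability $\eta$. Here $\xi$ has mean zero, and $\E e^{s\xi}\le e^{\nu^2s^2}$ for $|s|\le1/\nu$, where $\nu=8/\eps'$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gkm} to the $a$'th digit with $\eps_a=(\eps'/3)(3/4)^a$ and $q=\eta/(|B|\lceil\log_2n\rceil)$. Label its messages by $a$, so that all digits can use one shuffler. Privacy follows from $\sum_{a\ge1}\eps_a\le\eps'$. Add the estimates with weights $2^{-a}$. Except with probability $\eta$ nobody is dropped, and then the noise is $\xi=\sum_a2^{-a}\xi_a$ with independent $\xi_a\sim\DLap(\eps_a/2)$. For $|s|\le\eps'/8$, \eqref{eq:dlap} gives $\ln\E e^{s\xi}\le72(s/\eps')^2\sum_{a\ge1}(4/9)^a\le\nu^2s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
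We may assume that $k\le L$. Each user belongs to $k$ batches, so privacy follows by composition.

At most $kn$ batches are executed. We take $\eta=\beta/(4kn)$, so that with probability at least $1-\beta/4$ none of them is exceptional in Lemma~\ref{lem:batch}. Rounding adds at most $1$ to the error. The users of the open lowest batch add at most $d_{low}-1\le n\lambda/(d^kL)=\sqrt{Ld}/\eps$, by \eqref{eq:d}.

It remains to bound the noise. Let $\nu=8k/\eps$. For the independent noises $\xi_1,\dots,\xi_m$ of any $m$ nodes and any $z>0$, Doob's maximal inequality for $\exp(\pm s\sum_i\xi_i)$, with $s=\min\{1,\sqrt{z/m}\}/\nu$, gives
\begin{equation}\label{eq:doob}
\Pr\Big[\max_{m'\le m}\Big|\sum_{i\le m'}\xi_i\Big|>2\nu(\sqrt{mz}+z)\Big]\le2e^{-z}.
\end{equation}
The depth-one nodes used in an estimate form a prefix of the children of the root. We apply \eqref{eq:doob} once, with $m=d_1$ and $z=\ln(8/\beta)\le4\lambda$. Except with probability $\beta/4$, these nodes contribute $O(\nu(\sqrt{dL}+L))$ at all times.

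An estimate uses at most $kd_2$ deeper nodes. Over time, at most $d_1d_2^{k-1}\le2^kd^kL/\lambda\le e^{2L}$ different nonempty sets of deeper nodes are used. We apply \eqref{eq:doob} to each of them with $z=2L+\ln(8/\beta)$. Except with probability $\beta/4$, they all contribute $O(\nu(\sqrt{kdL}+L))$.

Finally, $kd\ge k\ln d\ge L/2$. So with probability at least $1-3\beta/4$, the error is $O(\nu\sqrt{kdL})=O(\alpha_k)$ at all times.
\end{proof}

\section{Missing parts from Section~\ref{sec:lb}}

We first prove a general anti-concentration bound, define the hard distribution, and extract what we need from privacy. We then prove Theorem~\ref{thm:lb}. Two lemmas that use the notation of that proof come after it. Throughout, we fix an algorithm as in the theorem.

\subsection{Anti-concentration}

\begin{lemma}\label{lem:anti}
Let $S_1,\dots,S_m$ be independent real random variables, and let $(S_i')_i$ be an independent copy of $(S_i)_i$. Let $g,A>0$, let $r\ge1$ be an integer, and suppose that
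\[
V:=\sum_i\Pr[|S_i-S_i'|\ge g/2]\ \ge\ 128\,(r+A^2/r).
\]
Then $\Pr[|\sum_iS_i-z|>Ag]\ge\frac12\cdot11^{-r}$ for every real $z$.
\end{lemma}
\begin{proof}
Call $i$ \emph{large} if $|S_i-S_i'|\ge g/2$, and let $s=\lfloor64A^2/r^2\rfloor+1$. The number of large indices has mean $V$ and variance at most $V$. By Chebyshev's inequality, with probability at least $1/2$ it is at least $V/2\ge rs$. Condition on absolute values $|S_i-S_i'|$ for which this happens. The signs of the differences remain independent and uniform.

Partition all the indices into $r$ groups, each with at least $s$ large indices. The sum $G$ of the differences in one group is symmetric, with $\E G^2\ge sg^2/4$ and $\E G^4\le3(\E G^2)^2$. By the Paley--Zygmund inequality, $\Pr[G\ge g\sqrt s/4]\ge3/32>1/11$. If this happens in every group, then $\sum_i(S_i-S_i')\ge rg\sqrt s/4>2Ag$. Counting both signs and removing the conditioning, we get $\Pr[|\sum_i(S_i-S_i')|>2Ag]\ge11^{-r}$. On this event, one of the identically distributed sums $\sum_iS_i$ and $\sum_iS_i'$ is farther than $Ag$ from $z$.
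\end{proof}

\subsection{The hard distribution}

The distribution depends on two integers $g$ and $\ell$, which will satisfy
\begin{equation}\label{eq:gl}
1\le\eps g\le L/2,\qquad gL\le\ell\le e^{0.35L}/\eps.
\end{equation}
Let $R=2^{27}$, and let $N=16^h$ be the largest power of $16$ with $RN\ell\le n$. As $L$ is large, \eqref{eq:gl} gives $L/5\le h\le\ln N\le L$.

Divide the first $RN\ell$ times into $R$ \emph{epochs}, each made of $N$ \emph{blocks} of $\ell$ times. For each block draw an independent uniform count from $\{0,\dots,\ell\}$, and give the value $1$ to that many of its first users. All other users have value $0$. The algorithm \emph{fails at} a block if its error at the last time of the block exceeds $\alpha$.

Some epoch contains the first failure with probability at most $\beta/R$. Fix such an epoch. From now on we condition on the event that no failure precedes it, which has probability at least $1/2$. We number its blocks $1,\dots,N$, and in the rest of this section $t$ and $i$ denote blocks. Let $Y\in\Omega:=\{0,\dots,\ell\}^N$ be their counts. Let $\tau_t$ consist of all inputs before the epoch and all shuffler outputs up to the end of block $t$, and let $\tau=\tau_N$. The conditioning event is determined by $\tau_0$, which is independent of $Y$. So $Y$ is still uniform, and the following hold.

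\begin{itemize}
\item[(H1)] The event $F$ that the algorithm fails at one of the blocks $1,\dots,N$ has $\Pr[F]\le2\beta/R\le1/R$.
\item[(H2)] If $y,y'\in\Omega$ and $\|y-y'\|_1\le g$, then for every set $E$,
\[
\Pr[\tau\in E\mid Y=y]\le e^{\eps g}\Pr[\tau\in E\mid Y=y']+1/L.
\]
\item[(H3)] For every value of $\tau_t$, the probability $\Pr[Y=y\mid\tau_t]$ is proportional to $\prod_Bf_B(y)$. The product is over the batches $B$ executed by the end of block $t$, and $f_B$ depends only on the counts of the blocks that $B$ meets.
\end{itemize}

For (H2), the conditioning at most doubles $\delta$. Group privacy then gives the additive term $2\delta e^{\eps g}/\eps\le2e^{-L/2}\le1/L$.

For (H3), a value of $\tau_t$ determines all the batches and encoders up to the end of block $t$. The run produces this value exactly when, in each executed batch, the prescribed encoders produce the prescribed multiset. Given the input, these events involve disjoint sets of coins, so their probabilities multiply. This is our only use of the independence between the encoders of one user.

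\subsection{Quiet nodes}

Consider the complete $16$-ary tree of height $h$ whose leaves are the blocks $1,\dots,N$. We identify a node with its interval of blocks. A node is \emph{internal} if it is not a leaf, and $W_j(t)$ is the node of depth $j$ that contains $t$.

Let $T$ be a uniform block, independent of everything else, and let $X=Y-g\ev_T\in\Z^N$, where $\ev_i$ is the $i$'th unit vector. Let $\pi_{x,\tau}$ be the conditional distribution of $T$ given $X=x$ and $\tau$. For an internal node $v$, the distribution $\pi_{x,\tau}(\cdot\mid v)$ induces a distribution on the children of $v$. Let $K_v(x,\tau)\ge0$ be its Kullback--Leibler divergence from the uniform distribution. We call $v$ \emph{quiet} if
\[
\E[K_v(X,\tau)\mid\tau,\ T\in v]\le2^{-10},
\]
and \emph{loud} otherwise. This property depends only on $\tau$.

\begin{lemma}\label{lem:loud}
The expected number of loud nodes that contain $T$ is at most $2^{10}(\eps g+3)$.
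\end{lemma}
\begin{proof}
Write $\pi=\pi_{X,\tau}$. We have
\[
\ln(N\pi(T))=\sum_{j=0}^{h-1}\ln\frac{16\,\pi(W_{j+1}(T))}{\pi(W_j(T))}.
\]
Given $X$, $\tau$ and $W_j(T)=v$, the $j$'th term has mean $K_v(X,\tau)$. So it suffices to prove that $\E\ln(N\pi(T))\le\eps g+3$.

For $s\ge0$ let $\Lambda(x,\tau)=\{i:N\pi_{x,\tau}(i)\ge e^s\}$, which we take to be empty if $(x,\tau)$ has probability zero. It has at most $Ne^{-s}$ elements. Also, $\Pr[X\notin\Omega]=g/(\ell+1)\le1/L$. By (H2),
\begin{align*}
\Pr[T\in\Lambda(X,\tau)]
&\le\frac1L+\frac1{N|\Omega|}\sum_{i}\ \sum_{x:\ x,\,x+g\ev_i\in\Omega}\Pr[i\in\Lambda(x,\tau)\mid Y=x+g\ev_i]\\
&\le\frac2L+\frac{e^{\eps g}}{N|\Omega|}\sum_{x\in\Omega}\E\big[|\Lambda(x,\tau)|\ \big|\ Y=x\big]\ \le\ \frac2L+e^{\eps g-s}.
\end{align*}
Since $\ln(N\pi(T))\le L$, its expectation is at most $\int_0^L\min\{1,2/L+e^{\eps g-s}\}\,ds\le\eps g+3$.
\end{proof}

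An \emph{exchange} in an internal node $v$ is the following experiment, performed on $(Y,\tau)$ with fresh randomness. Draw a uniform block $i\in v$ and let $x=Y-g\ev_i$. Then draw $i'$ from $\pi_{x,\tau}(\cdot\mid v)$ and let $Y'=x+g\ev_{i'}$.

\begin{lemma}\label{lem:exchange}
Given $(x,\tau)$, the blocks $i$ and $i'$ are independent samples from $\pi_{x,\tau}(\cdot\mid v)$. In particular, $Y'$ and $Y$ have the same distribution given $\tau$. If $v$ is quiet, then with probability at least $1/2$ given $\tau$, every child of $v$ has mass at least $1/32$ under $\pi_{x,\tau}(\cdot\mid v)$.
\end{lemma}
\begin{proof}
The triple $(x,\tau,i)$ is distributed as $(X,\tau,T)$ conditioned on $T\in v$. This gives the first claim, and the second follows because $Y=x+g\ev_i$. If $v$ is quiet, then by Markov's inequality $K_v(x,\tau)\le2^{-9}$ with probability at least $1/2$. By Pinsker's inequality, each child then has mass at least $1/16-1/32$.
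\end{proof}

\subsection{Many shufflers}

For $k=\Omega(L)$, Theorem~\ref{thm:lb} is the centralized lower bound, which is due to \citet{BDL26} and \citet{HL26}. They state it for the expected error. For completeness we derive the version we need, using their argument with ranges and midranges.

\begin{lemma}\label{lem:central}
For any number of shufflers, with independent or shared coins, $\alpha=\Omega(L^2/\eps)$.
\end{lemma}
\begin{proof}
We do not use (H3). Take $g=\lceil2^{-15}L/\eps\rceil$ and $\ell=\lceil gL\rceil$, which satisfy \eqref{eq:gl}. By Lemma~\ref{lem:loud}, $T$ lies in at most $h/5$ loud nodes in expectation. By (H1) and Markov's inequality, we can fix $\tau$ such that $\sum_{v\text{ quiet}}|v|/N\ge h/2$ and $\Pr[F\mid\tau]\le2^{-13}$.

The signed errors at the ends of the blocks are now functions of $Y$. Let $\rg(v)$ and $\md(v)$ be the length and the midpoint of the smallest interval containing the errors of the blocks in $v$. If $v$ has children $u_1,\dots,u_{16}$, let $\Delta_v=\md(u_3)-\md(u_1)$. We have $\rg(v)\ge\frac12(\rg(u_1)+\rg(u_3))+|\Delta_v|$, and $\rg(v)\ge\rg(u_a)$ for every $a$. Hence $\rg(v)\ge\frac1{16}\sum_a\rg(u_a)+\frac18|\Delta_v|$. Summing down the tree, we get that outside $F$,
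\begin{equation}\label{eq:range}
2\alpha\ge\frac18\sum_{v\text{ internal}}\frac{|v|}N\,|\Delta_v|.
\end{equation}
If $v$ is quiet, an exchange in $v$ has $i\in u_2$ and $i'\in u_4$ with probability at least $2^{-11}$, and then it changes $\Delta_v$ by exactly $g$. Since $Y$ and $Y'$ have the same distribution, $\Pr[|\Delta_v|\ge g/2\mid\tau]\ge2^{-12}$. So with probability at least $2^{-13}$ this event occurs and $F$ does not. Taking the expectation of \eqref{eq:range} over the complement of $F$ gives $\alpha=\Omega(gh)=\Omega(L^2/\eps)$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\theta\in(0,1)$ be a small universal constant, chosen at the end. By Lemma~\ref{lem:central} and \eqref{eq:d}, we may assume that $k\le\theta^2L/20$. From here on, no constant other than $\theta$ itself depends on $\theta$. Let
\[
g=\lceil k/\eps\rceil,\qquad A=\theta\sqrt{kLd},\qquad\ell=\lceil100Ag\rceil.
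\]
Since $Ag\ge\theta\alpha_k$, it suffices to derive a contradiction from $\alpha=Ag$. By \eqref{eq:d} we have $L^2/(8k^2)\le d\le e^{2L/3}$. It follows that $A\ge L$, and that \eqref{eq:gl} holds. We also define
\[
\rho=\Big\lfloor\frac L{20k}\Big\rfloor,\qquad r_j=j+\lceil\log_{11}(1/\beta)\rceil,\qquad
\mu_0=\frac{r_0}{A^2},\qquad\mu_p=\frac{p^2\rho}{A^2}\quad(1\le p<k).
\]
Note that $\rho\ge L/(40k)$, that $k\rho\le h$, and that $\lambda/3\le r_0\le L$.

\medskip\noindent{\bf Covering batches.} A batch \emph{covers} a node $v$ if it contains all the times of $v$ and ends strictly after them. Let $\cov(v)\le k$ be the number of batches that cover $v$. A batch that covers $v$ also covers its descendants. Hence $\cov$ never decreases down the tree, and nested nodes with equal $\cov$ are covered by the same batches.

An internal node is \emph{stable} if all its children have the same $\cov$ as it does. It is \emph{regular} if it is stable and all its children are internal, stable and quiet. Let $\irr(t)$ be the number of internal nodes containing $t$ that are not regular. Let $\mathcal N_j(t)$ be the set of regular nodes $v\subseteq W_j(t)$ such that
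\begin{center}
$v$ ends before block $t$, and no batch covering $v$ is executed by the end of block $t$.
\end{center}
Put $D_j(t)=|\mathcal N_j(t)|$ and
\[
\Phi(t)=\mu_0D_0(t)+\frac{2\rho}{A^2}\sum_{p=1}^{k-1}p\,D_{p\rho}(t).
\]
All of these are determined by $\tau$. We now bound $\cov(T)$, $\irr(T)$ and $\Phi(T)$.

\medskip\noindent{\bf Bounding $\cov(T)$.} The event $\cov(t)=k$ is determined by $\tau_{t-1}$, and on this event no batch is executed during block $t$. The estimate at the end of the block is then determined by $\tau_{t-1}$, while $Y_t$ is independent of $(\tau_{t-1},Y_1,\dots,Y_{t-1})$. Therefore
\[
\Pr[\cov(T)=k]\le\frac{2\alpha+1}{\ell+1}+\Pr[F]\le0.1.
\]

\noindent{\bf Bounding $\irr(T)$.} Fix $\tau$. At an unstable node, the path to $T$ continues to a child with larger $\cov$ with probability at least $1/16$. A path has at most $k$ such increases, so it has at most $16k$ unstable nodes in expectation. An internal node that is not regular has depth $h-1$, or is unstable, or has an unstable or loud child. A node is $16$ times as likely to contain $T$ as a given child of it. Together with Lemma~\ref{lem:loud}, this gives $\E[\irr(T)]=O(k)$.

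\medskip\noindent{\bf Bounding $\Phi(T)$.} Lemma~\ref{lem:few} below gives a set of \emph{typical} pairs $(\tau,t)$, such that $(\tau,T)$ is typical with probability at least $0.9$ and $\E[D_j(T)\one_{\text{typical}}]=O(A^2/r_j)$. Since $r_{p\rho}\ge p\rho$, we get $\E[\Phi(T)\one_{\text{typical}}]=O(k)$.

\medskip\noindent{\bf Counting.} By Markov's inequality and a union bound, there are a universal constant $C_1$ and a value of $\tau$ for which at least $N/2$ blocks $t$ satisfy
\begin{equation}\label{eq:nice}
\cov(t)\le k-1,\qquad\irr(t)\le C_1k,\qquad\Phi(t)\le C_1k.
\end{equation}
Lemma~\ref{lem:count} below bounds the number of such blocks by $C_2^k\prod_{p=0}^{k-1}(3\cdot16^\rho+1/\mu_p)$. By \eqref{eq:d}, $\sqrt d\ge e^{L/(4k)}\ge\max\{16^\rho,\theta^{-2}\}$. Also $\mu_p\le kL/A^2$, so $1/\mu_p\ge\theta^2d\ge16^\rho$ for every $p$. Using $k^{k-1}/(k-1)!\le e^k$, we obtain
\[
N\le2(4C_2)^k\prod_{p=0}^{k-1}\frac1{\mu_p}
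\le2(4C_2)^k\cdot\frac{3\theta^2kLd}{\lambda}\cdot\frac{(40\theta^2k^2d)^{k-1}}{((k-1)!)^2}
\le(C_3\theta^2)^k\,\frac{d^kL}{\lambda}.
\]
On the other hand, $\ell=O(k^{3/2}\sqrt{Ld}/\eps)$. So the choice of $N$ and \eqref{eq:d} give
\[
N\ge\frac n{16R\ell}\ge\frac{\eps n}{C_4k^{3/2}\sqrt{Ld}}=\frac1{C_4k^{3/2}}\cdot\frac{d^kL}{\lambda}.
\]
Here $C_3$ and $C_4$ are universal. For a small enough $\theta$, the two bounds contradict each other for every $k\ge1$.
\end{proof}

It remains to prove the two lemmas, with the notation above. The difficulty in the first is that quiet nodes are defined by the whole transcript $\tau$, while independence is available only given $\tau_t$. We therefore define the independent pieces from $\tau_t$ alone, and use the quiet nodes only to show that many of these pieces are uncertain.

\begin{lemma}\label{lem:few}
There is a set of pairs $(\tau,t)$, called typical, such that $\Pr[(\tau,T)\text{ is typical}]\ge0.9$ and, for every block $t$ and every $0\le j\le h$,
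\[
\E\big[D_j(t)\,\one\{(\tau,t)\text{ is typical}\}\big]=O(A^2/r_j).
\]
\end{lemma}
\begin{proof}
Let $\sigma\in\{0,1\}$ be a uniform bit, independent of everything else.

\medskip\noindent{\bf Step 1: independent pieces.} Fix $t$ and $j$, and let $J=W_j(t)\cap[1,t]$. Join two blocks of $J$ by an edge if they are consecutive, or if some batch executed by the end of block $t$ meets both. Group the blocks of $J$ into \emph{layers} by their distance in this graph from the first block of $J$. The layers are determined by $\tau_t$. Batches are intervals, so the distance is nondecreasing along $J$, and the layers are intervals. They have two further properties.
\begin{itemize}
\item[(a)] An executed batch meets at most two layers, and they are consecutive. This is because the blocks of $J$ that it meets form a clique.
\item[(b)] If a layer contains blocks on both sides of a node $u$, then a batch executed by the end of block $t$ covers $u$. Indeed, the last block of the layer has an edge to the previous layer. This edge passes over $u$, so it comes from such a batch.
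\end{itemize}
Call a layer \emph{selected} if its distance has parity $\sigma$. Let $\mathcal G$ consist of $\tau_t$, $\sigma$, and all the counts $Y_i$ outside the selected layers. For a selected layer $I$ let $S_I(Y)=\sum_{i\in I}Y_i$. By (H3) and (a), these sums are independent given $\mathcal G$. Let $S_I'$ be a fresh sample from the conditional distribution of $S_I(Y)$ given $\mathcal G$, and define
\[
V_{t,j}=\sum_{I\text{ selected}}\Pr\big[|S_I(Y)-S_I'|\ge g/2\ \big|\ \mathcal G\big].
\]

\noindent{\bf Step 2: accuracy makes $V_{t,j}$ small.} Let $m_j=640A^2/r_j$. Since $r_j\le2L\le2A$, we have $m_j\ge128(r_j+A^2/r_j)$. Given $\mathcal G$, the error at the end of block $t$ is a constant minus $\sum_IS_I(Y)$. So if $V_{t,j}\ge m_j$, then by Lemma~\ref{lem:anti} the algorithm fails at $t$ with conditional probability at least $\frac12 11^{-r_j}$. The event that no failure precedes $W_j(t)$ is determined by $\mathcal G$. Hence
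\[
\Pr[V_{t,j}\ge m_j\text{ and no failure precedes }W_j(t)]\le2\cdot11^{r_j}\Pr[\text{the first failure is in }W_j(t)].
\]
The average over $t$ of the probability on the right is $16^{-j}\Pr[F]$. Let $\mathcal E_t$ be the event that $V_{t,j}<m_j$ for all $j$. By (H1) and $11^{r_0}\le11/\beta$,
\[
\Pr[\neg\mathcal E_T]\le\Pr[F]\Big(1+2\cdot11^{r_0}\sum_{j\ge0}(11/16)^j\Big)\le\frac{142}R.
\]
Let $\gamma=2^{-14}$, and call $(\tau,t)$ \emph{typical} if $\Pr[\neg\mathcal E_t\mid\tau]\le\gamma/2$. By Markov's inequality, $(\tau,T)$ is typical except with probability $284/(\gamma R)<0.1$.

\medskip\noindent{\bf Step 3: many exchanges succeed.} Fix $t$ and $j$ again. The nodes of $\mathcal N_j(t)$ and their children form a forest under inclusion. Let $\mathcal C$ be the set of its minimal elements. Every node of $\mathcal N_j(t)$ has $16$ children in this forest, so $|\mathcal C|\ge D_j(t)$. The set $\mathcal C$ is determined by $\tau$, and its nodes are disjoint and contained in $J$.

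Let $v\in\mathcal C$. It is a child of a node of $\mathcal N_j(t)$. Since that node is regular, $v$ is quiet, and the children of $v$ are covered by the same batches as that node. None of these batches is executed by the end of block $t$. By (b), no layer has blocks on both sides of a child of $v$. Consequently, a layer that meets the second, fourth or sixth child of $v$ is contained in $v$ and meets only one of these three children.

Perform an exchange in each $v\in\mathcal C$, each starting from the same $Y$. Say that it \emph{succeeds} if $i$ and $i'$ lie in two different selected layers that are both contained in $v$. We claim that this has probability at least $\gamma$ given $\tau$. By Lemma~\ref{lem:exchange}, with probability at least $1/2$ each of the three children has mass at least $1/32$. In each of them, the layers of some parity then have mass at least $1/64$, and two of the children agree on this parity. With probability $1/2$ it equals $\sigma$. Then $i$ and $i'$ fall in the selected layers of these two children, respectively, with probability at least $2^{-12}$. This proves the claim.

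Let $Z$ be the number of successful exchanges. If $(\tau,t)$ is typical, then
\begin{equation}\label{eq:Zlow}
\E[Z\one_{\mathcal E_t}\mid\tau]\ge|\mathcal C|\big(\gamma-\Pr[\neg\mathcal E_t\mid\tau]\big)\ge\frac\gamma2D_j(t).
\end{equation}

\noindent{\bf Step 4: successful exchanges make $V_{t,j}$ large.} For each selected layer $I$ we define a vector $Y^I$. If $I$ is contained in some $v\in\mathcal C$ whose exchange succeeds, then $Y^I$ is the result $Y'$ of that exchange. Otherwise $Y^I=Y$.

Given $(\tau,\sigma)$, the distribution of $(x,i,i')$ and the event of success are both symmetric in $i$ and $i'$. So swapping $i$ and $i'$ upon success preserves this distribution. Thus $Y^I$ and $Y$ have the same distribution given $(\tau,\sigma)$, and hence also given $(\tau_t,\sigma)$. They agree outside the selected layers, so they have the same distribution given $\mathcal G$ as well. Comparing both $S_I(Y)$ and $S_I(Y^I)$ with the fresh sample $S_I'$, we get
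\[
\Pr\big[|S_I(Y)-S_I(Y^I)|\ge g\ \big|\ \mathcal G\big]\le2\Pr\big[|S_I(Y)-S_I'|\ge g/2\ \big|\ \mathcal G\big].
\]
A successful exchange changes the sum of the layer containing $i$ by exactly $g$, and different nodes of $\mathcal C$ give different layers. Summing over $I$ gives $\E[Z\mid\mathcal G]\le2V_{t,j}$. Therefore
\[
\E[Z\one_{\mathcal E_t}]\le\E[Z\,\one\{V_{t,j}<m_j\}]\le2m_j.
\]
Together with \eqref{eq:Zlow}, this bounds the expectation in the lemma by $4m_j/\gamma=O(A^2/r_j)$.
\end{proof}

\begin{lemma}\label{lem:count}
For every $\tau$, at most $C_2^k\prod_{p=0}^{k-1}(3\cdot16^\rho+1/\mu_p)$ blocks satisfy \eqref{eq:nice}, where $C_2$ depends only on $C_1$.
\end{lemma}
\begin{proof}
We give each such block $t$ a description of weight at least $C_2^{-k}$, and bound the total weight of all descriptions.

\medskip\noindent{\bf Phases.} Define nodes $w_0,w_1,\dots$ on the path to $t$. Let $w_0$ be the root. Let $w_{p+1}$ be the first node on the path that is at least $\rho$ levels below $w_p$ and has larger $\cov$ than $w_p$. If there is none, let $w_{p+1}=t$. Whenever $w_p\ne t$, it has depth at least $p\rho$ and $\cov(w_p)\ge p$. As $\cov(t)\le k-1$, it follows that $w_k=t$. \emph{Phase} $p$, for $0\le p<k$, is the part of the path from $w_p$ to $w_{p+1}$. Let $n_p\ge0$ be its number of edges.

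\medskip\noindent{\bf Descriptions.} We describe $w_{p+1}$ to a decoder that knows $\tau$ and $w_p$.

If $n_p\le\rho$, we write the phase as a word of length $n_p$ over $16$ letters. This description has weight $1$, and we set $a_p=0$.

If $n_p>\rho$, then all the nodes of the phase before $w_{p+1}$ have the same $\cov$ as $w_p$. Let $v_p$ be the last regular node among them, or $w_p$ if there is none. List in preorder the node $w_p$ and all its regular descendants $v$ with $\cov(v)=\cov(w_p)$. The description consists of the number $x_p\ge0$ of nodes that precede $v_p$ in this list, and the word, of length $q_p\ge1$, that leads from $v_p$ to $w_{p+1}$. Its weight is $e^{-\mu_px_p}32^{-q_p}$. Let $a_p$ be the number of listed nodes that lie entirely to the left of $v_p$. The other predecessors of $v_p$ are its ancestors, so $x_p\le a_p+n_p$.

The total weight of all possible descriptions of phase $p$ is at most
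\[
2\cdot16^\rho+\sum_{x\ge0}e^{-\mu_px}\sum_{q\ge1}16^q32^{-q}\le3\cdot16^\rho+1/\mu_p.
\]
The $k$ descriptions determine $t$. So it suffices to show that the product of their weights is at least $C_2^{-k}$.

\medskip\noindent{\bf The weight of $t$.} The nodes strictly between $v_p$ and $w_{p+1}$ are not regular. Hence, summing over the phases with $n_p>\rho$, we have $\sum_pq_p\le k+\irr(t)\le(C_1+1)k$.

A node counted by $a_p$ is regular, lies inside $w_p$, and ends before $t$. It is covered by the same batches as $w_p$, and these end after block $t$. So it belongs to $\mathcal N_j(t)$ for every $j\le p\rho$. It is disjoint from $w_{p+1}$, so no later phase counts it. Thus $D_{p'\rho}(t)\ge\sum_{p\ge p'}a_p$ for every $0\le p'<k$. Since $2\sum_{p'=1}^pp'\ge p^2$, we get
\[
\sum_p\mu_pa_p\le\Phi(t)\le C_1k.
\]
Finally, $\mu_p\le kL/A^2\le k/L$ and $\sum_pn_p=h\le L$, so $\sum_p\mu_pn_p\le k$. The product of the weights is therefore at least $(32e)^{-(C_1+1)k}$.
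\end{proof}

\section{Missing proofs from Section~\ref{sec:shared}}

To \emph{split} $y\in\Z_Q$ into $s$ shares is to draw $s$ uniform elements of $\Z_Q$ conditioned on their sum being $y$. We need secure summation by shuffling only for two users.

\begin{lemma}[\citealp{IKOS06}; see also \citealp{BBGN20}, Section~5.1]\label{lem:ikos}
For every prime $Q$ and $\eta'\in(0,1)$ there is $s=O(\log(Q/\eta'))$ with the following property. If $y_1,y_2\in\Z_Q$ are split independently into $s$ shares each, then the multiset of the $2s$ shares is within total variation distance $\eta'$ of the multiset obtained from $y_1+y_2$ and $0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We call the shufflers and batches of $M$ \emph{virtual}. The real batches are $P_1=\{1\}$ and $P_t=\{t-1,t\}$ for $t\ge2$. Batch $P_t$ runs on shuffler $t\bmod2$ and is executed at time $t$. Fix a prime $Q\in(nU,2nU]$, and take $s$ from Lemma~\ref{lem:ikos} with $\eta'=\eta/(nkK)$.

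\medskip\noindent{\bf The algorithm.} At time $t$ the server knows the virtual transcript so far, so it can tell user $t$ the active virtual batches and their encoders. For each active virtual batch $[a,b]$, the user runs the encoder and computes the histogram $y_t\in\Z_Q^K$ of its messages. It draws a fresh uniform mask $r_t\in\Z_Q^K$ if $t<b$, and sets $r_t=0$ if $t=b$. It contributes $y_t-r_t$ to $P_t$, and if $t<b$ it contributes $r_t$ to $P_{t+1}$. To contribute a vector, it splits each coordinate into $s$ shares, and sends the shares labeled by the virtual shuffler and the coordinate. This takes at most $2kKs$ messages.

Adding up the shares in $P_t$ by label, the server obtains $z_t=y_t-r_t+r_{t-1}$, where $r_{a-1}=0$. At time $b$ it computes $\sum_{t=a}^bz_t=\sum_{t=a}^by_t$. Since $Q>nU$, this is exactly the output of the virtual batch.

\medskip\noindent{\bf Privacy.} The masks and the shares do not affect the virtual run. Condition on the entire virtual run, including all the $y_t$. For each virtual batch, the totals $z_t$ with $t<b$ are independent and uniform, also across batches. The total $z_b$ is determined by them and by the output of the batch. So all the totals can be sampled from the virtual transcript alone.

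Now condition on the masks as well. The multisets of shares for different real batches or labels are independent, and there are at most $nkK$ of them. If one user contributed to a multiset, it is a splitting of its total. If two users did, then by Lemma~\ref{lem:ikos} it can be sampled from its total up to distance $\eta'$.

So there is one randomized map that, on every input, takes the virtual transcript to within distance $\eta$ of the real transcript. The real transcript is therefore $(\eps,\delta+(1+e^\eps)\eta)$-private, and $1+e^\eps\le4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Take Algorithm~\ref{alg:tree} with $k=\lfloor L\rfloor$. By the proof of Theorem~\ref{thm:ub}, its error is $O(L^2/\eps)$ except with probability $3\beta/4$. Its alphabet has size $K=2\lceil\log_2n\rceil$, and its expected total number of messages is $n^{O(1)}$.

Let $\eta=\min\{\delta,\beta\}/8$, and modify each encoder to send nothing if it would send more than $U$ messages. By Markov's inequality, for a suitable $U=n^{O(1)}/\eta$ this changes the run with probability at most $\eta$. The modified algorithm is thus $(\eps,4\eta)$-CSDP and fails with probability at most $\beta$. Theorem~\ref{thm:sim} turns it into the required algorithm. Optimality follows from Lemma~\ref{lem:central}.
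\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bandit}]
Simulate the algorithm of \citet[Corollary~5.2]{TKMS23}, run with privacy parameters $(\eps,\delta/2)$, using $\eta=\delta/8$. The proof of Theorem~\ref{thm:sim} conditions on the virtual run, so it does not depend on the form of the users' data. The server receives each virtual output exactly and on time. Hence the actions, and with them the regret, have the same distribution as before.
\end{proof}

\end{document}
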